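# Short proofs of two theorems on the adjusted normal cone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a quasiconvex, lower semicontinuous and solid function on a Banach space, whose set of global minima has at most one point or has nonempty interior. Bianchi, Hadjisavvas and Pini proved that the adjusted normal cone operator of $f$ is $s\times w^*$ cone upper semicontinuous on the domain of $f$, and that it is maximal quasimonotone if its effective domain has nonempty interior. We give short, self-contained proofs of both theorems, based on one approximation property of the adjusted sublevel sets. We also show that solidity can be removed from the maximality theorem, but not from the continuity theorem.

**Mathematics Subject Classification (2010):** 47H05, 47H04, 49J53, 26B25.

**Keywords:** Quasiconvex function, adjusted sublevel set, quasimonotone polar, maximal quasimonotone operator, cone upper semicontinuity.

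## 1. Introduction

Normal cones to sublevel sets serve in quasiconvex analysis much as subdifferentials do in convex analysis. Their continuity properties were studied by Borde and Crouzeix [6]. To handle functions with flat parts, Aussel and Hadjisavvas [4] introduced the adjusted sublevel sets $S_f^a(x)$ and their normal cone operator $N_f^a$. They showed that $N_f^a$ is quasimonotone and, under regularity assumptions, cone upper semicontinuous away from the minima of $f$. Further continuity results are found in [1] and [8].

Maximality of quasimonotone operators was considered by Aussel and Eberhard [3] and by Bueno and Cotrina [7]. More recently, De Pascale and Pegon [9] characterized, in finite dimension, the lower semicontinuous quasiconvex functions whose ordinary normal cone operator is maximal with respect to graph inclusion. The notion used here is that of Bianchi, Hadjisavvas and Pini [5]. For a quasiconvex, lower semicontinuous and solid function, they compute the quasimonotone polar of $N_f^a$ [5, Th. 4.4]. Under a condition on the set of minima, they obtain maximality [5, Th. 4.5] and cone upper semicontinuity on the whole domain [5, Th. 4.9].

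In [5], the polar is computed by means of the nontriviality and continuity results of [4], and maximality goes through a study of nonsupport points. Continuity is derived from a closed graph property. This rests in turn on the lower semicontinuity of $x\rightrightarrows S_f^a(x)$, for which the reader is referred to a finite dimensional proof in [1].

In this note we prove the three theorems without any of these intermediate results. We observe that, if $x$ is not a minimum, $S_f^a(x)$ is approximated from inside by closed convex sets $D$, taken from one nested family, that do not contain $x$. A point $z$ close to $x$ is also outside $D$, so $D\subseteq S_f^a(z)$; this leads to continuity. At a point $z\in D$ we have instead $S_f^a(z)\subseteq D$, so the normals to $D$ at $z$ belong to $N_f^a(z)$; this leads to maximality. The only tools are the supporting hyperplane theorem and the Banach–Alaoglu theorem.

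Some ingredients are borrowed. The comparison of points that underlies Lemma 3.1, and the nestedness of the adjusted sublevel sets, go back to [4] and [1]. Normal operators of chains of sets are used systematically in [9]. Testing the polar along a segment is an idea used in [5], and estimating normals by means of a ball contained in a sublevel set comes from [4] (see also [5, 8]).

Section 2 fixes the notation, and Section 3 establishes the approximation property. Section 4 contains the proofs of the three theorems. Section 5, which is not needed for those proofs, deals with functions that are not solid.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. The normal cone to a set $D\subseteq X$ at $z\in D$ is
$$N_D(z)=\{z^*\in X^*:\langle z^*,y-z\rangle\le 0\ \ \forall y\in D\}.$$
We use two classical facts (see [2]).

- **(F1)** A closed convex set $D$ with nonempty interior is the closure of its interior. At each boundary point $z$ of $D$ there is $z^*\in N_D(z)$ such that $\langle z^*,y-z\rangle<0$ for all $y\in\operatorname{int}D$.
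- **(F2)** Every bounded sequence in $X^*$ has a $w^*$-cluster point.

For $T:X\rightrightarrows X^*$, the *effective domain* $\operatorname{edom}(T)$ is the set of points at which $T$ contains a nonzero element. The *quasimonotone polar* of $T$ is
$$T^\nu(x)=\{x^*\in X^*:\min\{\langle x^*,z-x\rangle,\langle z^*,x-z\rangle\}\le0\ \ \forall z\in X,\ z^*\in T(z)\}.$$
An *open cone* is an open set that is stable under multiplication by positive scalars. As in [5], the operator $T$ is called

(i) *quasimonotone* if $T(x)\subseteq T^\nu(x)$ for all $x$;

(ii) *maximal quasimonotone* if it is quasimonotone, $\operatorname{int}\operatorname{edom}(T)\ne\emptyset$, and $T^\nu(x)=\mathbb R_+T(x)$ for all $x\in\operatorname{int}\operatorname{edom}(T)$;

(iii) $s\times w^*$ *cone upper semicontinuous* at $x$ if, whenever $K$ is a $w^*$-open cone with $T(x)\subseteq K\cup\{0\}$, we have $T(z)\subseteq K\cup\{0\}$ for all $z$ in a norm neighborhood of $x$.

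**Throughout the paper, $f:X\to\mathbb R\cup\{+\infty\}$ is quasiconvex and lower semicontinuous, and $\operatorname{dom}f\neq\emptyset$.** Thus the sets $S_{f,\lambda}=\{y:f(y)\le\lambda\}$, $\lambda\in\mathbb R$, are closed and convex, and so is the possibly empty set $C=\operatorname{argmin}f$. The function is *solid* if $\operatorname{int}S_{f,\lambda}\ne\emptyset$ for every $\lambda>\inf f$.

For $x\in\operatorname{dom}f\setminus C$, the set $S_f^<(x)=\{y:f(y)<f(x)\}$ is nonempty and convex, and we put
$$\rho_x=\operatorname{dist}(x,S_f^<(x)),\qquad S_f^a(x)=\{y: f(y)\le f(x),\ \operatorname{dist}(y,S_f^<(x))\le\rho_x\}.$$
For $x\in C$ we put $\rho_x=0$ and $S_f^a(x)=C$. The distance from a convex set is a continuous convex function, so each $S_f^a(x)$ is closed and convex. It also contains $x$ and $C$. The *adjusted normal cone operator* is defined by $N_f^a(x)=N_{S_f^a(x)}(x)$ on $\operatorname{dom}f$, and by $N_f^a(x)=\emptyset$ elsewhere.

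## 3. An inner approximation of the adjusted sublevel sets

Let $\mathcal L$ be the family consisting of the sets $S_{f,\lambda}$, $\lambda\in\mathbb R$, and the sets $S_f^a(y)$, $y\in\operatorname{dom}f$. Its members are closed convex subsets of $\operatorname{dom}f$. For $x\in\operatorname{dom} f$ write $\kappa(x)=(f(x),\rho_x)$, and order $\mathbb R^2$ lexicographically.

**Lemma 3.1.** *For every $x\in\operatorname{dom}f$,*
$$S_f^a(x)=\{y\in\operatorname{dom}f:\kappa(y)\le\kappa(x)\}.\tag{3.1}$$
*Consequently, $\mathcal L$ is totally ordered by inclusion and, for $D\in\mathcal L$ and $z\in\operatorname{dom}f$,*
$$z\in D\ \Rightarrow\ S_f^a(z)\subseteq D,\qquad\qquad z\notin D\ \Rightarrow\ D\subseteq S_f^a(z).\tag{3.2}$$

*Proof.* For $x\in C$ both sides of (3.1) equal $C$. Let $x\notin C$. A point $y$ belongs to both sides if $f(y)<f(x)$, and to neither if $f(y)>f(x)$. If $f(y)=f(x)$, then $\operatorname{dist}(y,S_f^<(x))=\rho_y$, so both conditions read $\rho_y\le\rho_x$. This proves (3.1).

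Every member of $\mathcal L$ is therefore the inverse image under $\kappa$ of an initial segment of the totally ordered set $\mathbb R^2$. Since any two initial segments are nested, so are any two members of $\mathcal L$. For $D\in\mathcal L$, the first implication in (3.2) follows from (3.1) and the definition of an initial segment. The second follows from nestedness, because $z\in S_f^a(z)$. $\square$

The next proposition is the approximation property on which everything else rests.

**Proposition 3.2.** *Let $x\in\operatorname{dom}f\setminus C$ and $\mathcal L_x=\{D\in\mathcal L:x\notin D\}$.*

i) *The union of the sets $D\in\mathcal L_x$ is a dense subset of $S_f^a(x)$.*

ii) *If $f$ is solid, the same holds for $G(x)=\bigcup_{D\in\mathcal L_x}\operatorname{int}D$.*

*Proof.* i) The union is contained in $S_f^a(x)$ by (3.2). It contains every $y$ with $\kappa(y)<\kappa(x)$, since then $y\in S_f^a(y)\in\mathcal L_x$. It remains to see that such points are dense in $S_f^a(x)$.

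If $\rho_x=0$, this holds because $S_f^a(x)\subseteq\overline{S_f^<(x)}$. If $\rho_x>0$, take $y\in S_f^a(x)$ and $u\in S_f^<(x)$, and set $y_t=(1-t)y+tu$ for $0<t<1$. Then
$$f(y_t)\le f(x),\qquad \operatorname{dist}(y_t,S_f^<(x))\le(1-t)\rho_x<\rho_x .$$
Hence $\kappa(y_t)<\kappa(x)$, and $y_t\to y$ as $t\to0$.

ii) Fix $\lambda$ with $\inf f<\lambda<f(x)$. Given $D\in\mathcal L_x$, let $D'$ be the larger of $D$ and $S_{f,\lambda}$. Then $D'\in\mathcal L_x$ and $\operatorname{int}D'\neq\emptyset$. By (F1), $D\subseteq\overline{\operatorname{int}D'}\subseteq\overline{G(x)}$, and i) applies. $\square$

## 4. Maximality and continuity of the adjusted normal cone operator

Theorems 4.1, 4.2 and 4.3 below are Theorems 4.4, 4.5 and 4.9 of [5], respectively.

Note first that $N_f^a$ is quasimonotone. Indeed, for $x,z\in\operatorname{dom}f$, (3.1) gives $z\in S_f^a(x)$ or $x\in S_f^a(z)$. Hence $\langle x^*,z-x\rangle\le0$ or $\langle z^*,x-z\rangle\le0$ whenever $x^*\in N_f^a(x)$ and $z^*\in N_f^a(z)$.

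**Theorem 4.1.** *Let $f$ be quasiconvex, lower semicontinuous and solid. Then*
$$(N_f^a)^\nu(x)=\begin{cases}N_f^a(x)&\text{if }x\in\operatorname{dom}f\setminus C,\\ X^*&\text{if }x\in C.\end{cases}$$

*Proof.* A point $x\in C$ belongs to every $S_f^a(z)$. Thus $\langle z^*,x-z\rangle\le0$ for all $z^*\in N_f^a(z)$, and $(N_f^a)^\nu(x)=X^*$.

Let $x\in\operatorname{dom}f\setminus C$ and $x^*\notin N_f^a(x)$. By quasimonotonicity, it suffices to show that $x^*\notin(N_f^a)^\nu(x)$. Proposition 3.2 ii) provides $D\in\mathcal L_x$ and $y\in\operatorname{int}D$ with $\langle x^*,y-x\rangle>0$. Since $x\notin D$, the segment from $x$ to $y$ meets the boundary of $D$ at a point $z=x+t(y-x)$ with $0<t<1$. Choose $z^*\in N_D(z)$ as in (F1). By (3.2), $S_f^a(z)\subseteq D$, so $z^*\in N_f^a(z)$. Moreover,
$$\langle x^*,z-x\rangle=t\langle x^*,y-x\rangle>0,\qquad \langle z^*,x-z\rangle=-\frac{t}{1-t}\langle z^*,y-z\rangle>0 .$$
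Hence $x^*\notin(N_f^a)^\nu(x)$. $\square$

**Theorem 4.2.** *Let $f$ be quasiconvex, lower semicontinuous and solid. Suppose that $\#C\le1$ or $\operatorname{int}C\ne\emptyset$, and that $\operatorname{int}\operatorname{edom}(N_f^a)\neq\emptyset$. Then $N_f^a$ is maximal quasimonotone.*

*Proof.* If $\operatorname{int}C\neq\emptyset$, then $N_f^a=\{0\}$ on $\operatorname{int}C$, which is dense in $C$. In this case $C$ does not meet $\operatorname{int}\operatorname{edom}(N_f^a)$. Therefore a point $x\in\operatorname{int}\operatorname{edom}(N_f^a)$ either lies outside $C$, or satisfies $C=\{x\}$ and hence $N_f^a(x)=X^*$. In both cases Theorem 4.1 gives $(N_f^a)^\nu(x)=N_f^a(x)=\mathbb R_+N_f^a(x)$. $\square$

We turn to continuity.

**Theorem 4.3.** *Let $f$ be quasiconvex, lower semicontinuous and solid. Then $N_f^a$ is $s\times w^*$ cone upper semicontinuous at every point of $\operatorname{dom}f\setminus C$. If $\#C\le1$ or $\operatorname{int}C\ne\emptyset$, it is so at every point of $\operatorname{dom}f$.*

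*Proof.* If $C=\{x\}$, then $N_f^a(x)=X^*$ and there is nothing to prove at $x$. In the remaining cases put $G=G(x)$ if $x\notin C$, and $G=\operatorname{int}C$ if $x\in C$. By Proposition 3.2 ii) or (F1), $G$ is a dense subset of $S_f^a(x)$; in particular, it is nonempty.

Suppose that the claim fails at $x$. Then there are a $w^*$-open cone $K$ with $N_f^a(x)\subseteq K\cup\{0\}$, points $x_n\to x$ in $\operatorname{dom}f$, and $x_n^*\in N_f^a(x_n)\setminus K$ with $\|x_n^*\|=1$. Let $x^*$ be a $w^*$-cluster point of $\{x_n^*\}$. Since $K$ is $w^*$-open, $x^*\notin K$.

Fix $y\in G$. Some closed ball with center $y$ and radius $r>0$ is contained in $D$, where $D\in\mathcal L_x$ if $x\notin C$, and $D=C$ if $x\in C$. For large $n$ we have $D\subseteq S_f^a(x_n)$. In the first case this follows from (3.2), because $D$ is closed and so $x_n\notin D$ eventually. In the second case it holds for all $n$. Taking the supremum of $\langle x_n^*,\cdot-x_n\rangle$ over the ball, we obtain $\langle x_n^*,y-x_n\rangle+r\le0$. Thus
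$$\langle x_n^*,y-x\rangle\le-r+\|x_n-x\|\quad\text{for large }n,$$
and so $\langle x^*,y-x\rangle\le -r<0$.

This strict inequality shows that $x^*\ne0$. As it holds for all $y$ in a dense subset of $S_f^a(x)$, it also shows that $x^*\in N_f^a(x)$. Hence $x^*\in K$, a contradiction. $\square$

**Remark 4.4.** The proof in [5] extracts a $w^*$-convergent subsequence from a bounded sequence in $X^*$. This is not possible in every Banach space, as the coordinate functionals on $\ell^\infty$ show. The argument above needs only a cluster point.

## 5. Functions that are not solid

The proof of Theorem 4.1 makes no use of continuity, and solidity enters only to provide a supporting hyperplane. In a Banach space such a hyperplane can be produced without interior points, as in the Bishop–Phelps theorem. For this we use two standard results (see [10, 11]). In both, $D\subseteq X$ is nonempty, closed and convex.

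- *Ekeland's principle.* If $\varphi:D\to\mathbb R$ is continuous and bounded below, $p\in D$ and $\varepsilon>0$, there is $z\in D$ with $\varphi(z)\le\varphi(p)$ that minimizes $\varphi+\varepsilon\|\cdot-z\|$ on $D$.
- *The sum rule.* If $g,h:X\to\mathbb R$ are convex and continuous, and $z$ minimizes $g+h$ on $D$, then $0\in\partial g(z)+\partial h(z)+N_D(z)$.

**Theorem 5.1.** *Theorems 4.1 and 4.2 remain true if the assumption that $f$ is solid is omitted and their other assumptions are kept.*

*Proof.* Only the second paragraph of the proof of Theorem 4.1 has to be changed. Let $x\in\operatorname{dom}f\setminus C$ and $x^*\notin N_f^a(x)$. Proposition 3.2 i) provides $D\in\mathcal L_x$ and $y\in D$ with $\langle x^*,y-x\rangle>0$. Let $p$ be the point of $[x,y]\cap D$ nearest to $x$. Then $p\neq x$ and $\langle x^*,p-x\rangle>0$. Choose $w\in\,]x,p[$ so close to $p$ that
$$\langle x^*,w-x\rangle>\|x^*\|\,\|p-w\|.\tag{5.1}$$
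Note that $w\notin D$.

By Ekeland's principle, some $z\in D$ with $\|z-w\|\le\|p-w\|$ minimizes $\|\cdot-w\|+\frac12\|\cdot-z\|$ on $D$. From (5.1) we get $\langle x^*,z-x\rangle>0$. By the sum rule there is $z^*=-u^*-v^*\in N_D(z)$ with $\langle u^*,z-w\rangle=\|z-w\|$ and $\|v^*\|\le\frac12$. Therefore
$$\langle z^*,w-z\rangle\ge\tfrac12\|z-w\|>0\ge\langle z^*,p-z\rangle .$$
Since $w$ lies between $x$ and $p$, this forces $\langle z^*,x-z\rangle>0$. Finally, $z^*\in N_f^a(z)$ by (3.2), so $x^*\notin(N_f^a)^\nu(x)$. $\square$

By contrast, solidity cannot be omitted from Theorem 4.3.

**Example 5.2.** Let $X=X^*=\ell^2$, with unit vectors $e_n$ and nonnegative cone $P$. Define $f(y)=\|y\|$ for $y\in P$ and $f(y)=+\infty$ otherwise. This function is convex and lower semicontinuous, and $C=\{0\}$.

Let $x=(2^{-n})_{n\ge1}$. If $h$ has finite support and $\langle x,h\rangle<0$, then $x+th\in S_f^<(x)$ for small $t>0$. Hence every $x^*\in N_f^a(x)$ satisfies $\langle x^*,h\rangle\le0$ for these $h$ and, by density, for all $h$ with $\langle x,h\rangle\le0$. Since also $x\in N_f^a(x)$, we find $N_f^a(x)=\mathbb R_+x$. This set is contained in $K\cup\{0\}$, where $K=\{x^*:\langle x^*,x\rangle>0\}$ is a $w^*$-open cone.

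The points $x_n=x-2^{-n}e_n$ converge to $x$, and $-e_n\in N_P(x_n)\subseteq N_f^a(x_n)$. However, $-e_n\notin K\cup\{0\}$. Thus $N_f^a$ is not cone upper semicontinuous at $x\in\operatorname{dom}f\setminus C$.
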